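# On the superlinear convergence of the Damped Secant method with modified right-hand side vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Damped Secant method solves $F(x)=0$ with one fixed invertible operator $A$ and one scalar parameter per step. The known theorems give linear convergence when $A$ is close to $J=F'(x^*)$. We determine what the parameters can achieve when $J$ is invertible and the divided differences are center-Lipschitz. If $A$ and $J$ are self-adjoint on a real Hilbert space, the best convergence factor of the linearized method over prescribed real parameter sequences depends on $A$ and $J$ only modulo compact operators. Local R-superlinear convergence can then be guaranteed if and only if this factor is zero. This happens whenever $A-J$ is compact, and so for any two invertible symmetric matrices, however far apart. With complex parameters, we obtain local R-superlinear convergence in any complex Banach space when $A$ and $J$ are scalar plus compact and $A-J$ is invertible. The parameters can be computed without knowing the solution, but their cycles may be very long.

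**Keywords:** Damped Secant method, superlinear convergence, local/semilocal convergence, lower spectral radius, compact perturbation

**AMS 2010:** 65H10, 65J15, 47J25, 15A60

## 1 Introduction

This paper deals with the computation of a locally unique solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

where $F:D\subseteq X\to X$ is Fréchet-differentiable, $X$ is a Banach space and $D$ is open and convex.

Newton's method and the secant method converge superlinearly, but they invert a new operator at every step. The modified Newton method keeps one operator $A$ and is in general only linearly convergent. Krejić and Lužanin [10] (see also [8]) proposed to keep $A$ and correct the right-hand side instead. Argyros, Cordero, Magreñán and Torregrosa [2] introduced the derivative-free version

$$x_{n+1}=x_n-A^{-1}\bigl(I-\alpha_n([x_{n-1},x_n;F]-A)\bigr)F(x_n),\qquad n=0,1,2,\dots, \tag{1.2}$$

called the Damped Secant method. Here $[x,y;F]\in\mathcal L(X)$ satisfies $[x,y;F](y-x)=F(y)-F(x)$, and the purpose of the scalars $\alpha_n$ is to force convergence.

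The existing theory does not say how far they can do so. Local convergence and formulae for a relaxation parameter are given in [10], and computable estimates in [2, 3]. With $J=F'(x^*)$, the local theorem of [2] requires

$$\|I-A^{-1}J\|\,\bigl(1+\|J\|\sup_n|\alpha_n|\bigr)<1 .$$

So it applies only when the modified Newton method already contracts, and its linear rate is best when all $\alpha_n$ vanish. We ask whether the parameters can produce convergence when $A$ is far from $J$, and whether they can restore superlinear convergence.

If $F$ is affine and its divided differences equal $B$, step $n$ multiplies the residual by $T_{\alpha_n}(B)$, where

$$T_\alpha(B)=(I-BA^{-1})(I-\alpha B).$$

A *cycle* is a finite sequence $w=(\alpha_0,\dots,\alpha_{m-1})$ of scalars, of length $|w|=m\ge1$. Put $T_w(B)=T_{\alpha_{m-1}}(B)\cdots T_{\alpha_0}(B)$ and

$$\rho(A,J)=\inf_w\|T_w(J)\|^{1/|w|},\qquad \rho_e(A,J)=\inf_w\|T_w(J)\|_e^{1/|w|}, \tag{1.3}$$

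where $\|\cdot\|_e$ is the distance to the compact operators. The *R-factor* of $\{x_n\}$ is $\limsup\|x_n-x^*\|^{1/n}$, and convergence is *R-superlinear* if it is zero. We consider two settings.

$(S_1)$ $X$ is a real Hilbert space, and $A$ and $J$ are self-adjoint and invertible, not necessarily definite. The parameters are real.

$(S_2)$ $X$ is a complex Banach space, $A$, $J$ and $A-J$ are invertible, and $A-\mu I$ and $J-\lambda I$ are compact for some $\mu,\lambda\ne0$. The parameters are complex.

We prove the following. The statements about nonlinear $F$ use the center-Lipschitz condition of [2] on the divided differences.

1. Under $(S_1)$, $\rho=\rho_e$. In particular, $\rho=0$ if $A-J$ or some $J-\lambda I$ is compact. Under $(S_2)$, $\rho=0$ always.
2. If $\rho<1$, a rule that does not use $x^*$ gives local convergence with R-factor at most $\rho$.
3. No prescribed parameter sequence guarantees an R-factor below $\rho$. Under $(S_1)$, no rule of any kind guarantees one below $\rho/\sqrt2$.
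4. In finite dimension, under $(S_1)$ or $(S_2)$, suitable periodic parameters give quadratic convergence from one period to the next.

To our knowledge these are the first superlinear convergence results for (1.2) without a closeness assumption on $A$. They concern attainable rates, and we make no claim of practical efficiency. The cycles may be exponentially long, computing one may cost more than a factorization, and the convergence ball may be small.

When $A$ and $J$ commute, (1.3) is a problem of polynomial approximation, and the irrelevance of isolated eigenvalues is classical; see Halmos [7] and Nevanlinna [12]. Without commutativity, a component removed in one step is recreated in the next. Broyden's method is superlinear in Hilbert space under compactness assumptions [13], but it accumulates rank-one corrections of $A$. Grüne and Wirth [6] relate feedback stabilization of finite-dimensional bilinear systems to asymptotic null controllability; here the latter property is what has to be proved.

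The number $\rho$ is the lower spectral radius of the family $\{T_\alpha(J)\}$, and the closest earlier work is that of Bochi and Morris [4]. From [4, 5] we borrow the idea of averaging singular values through products $PRP$. There the middle factor comes from perturbing the given matrices. We show that it can be found in the unperturbed family, also in infinite dimension. The resulting doubling pattern also occurs in the silver stepsize schedule [1].

We write $U(x,r)$ for the open ball with center $x$ and radius $r$. Section 2 constructs the parameters. Sections 3 and 4 treat semilocal and local convergence, and Section 5 gives examples.

## 2 Choice of the damping parameters

For invertible $B$ we have

$$T_\alpha(B)=N(H-\alpha I),\qquad H=B^{-1},\quad N=B-BA^{-1}B=(A-B)A^{-1}B. \tag{2.1}$$

If $A$ and $B$ are self-adjoint, so are $N$ and $H$.

We first record a consequence of (1.3). Let $\theta>\rho(A,J)$. For every large $m$ there is a cycle $w$ of length $m$, beginning with $0$ and with entries bounded independently of $m$, such that

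$$\|T_w(B)\|\le\theta^m\quad\text{for all $B$ in a neighborhood of $J$ independent of $m$.} \tag{2.2}$$

Indeed, fix a cycle $v$ with $\|T_v(J)\|<\theta^{|v|}$, and take between $1$ and $|v|$ zeros followed by copies of $v$.

### 2.1 Self-adjoint operators

For a bounded operator $P$ on a Hilbert space, put

$$s_j(P)=\inf\{\|P-R\|:\operatorname{rank}R<j\},\qquad \sigma_k(P)=s_1(P)\cdots s_k(P),\qquad\sigma_0(P)=1.$$

We use the following standard facts (see [14, Ch. V]). The numbers $s_j(P)$ decrease to $\|P\|_e$ and depend continuously on $P$. The number $\sigma_k(P)$ is the norm of the exterior power $\Lambda^kP$. If $P$ is self-adjoint and $s_k>s_{k+1}$, then its spectral subspace $V$ for $\{|t|\ge s_k\}$ has dimension $k$, the eigenvalues of $P|_V$ have moduli $s_1,\dots,s_k$, and $\|P|_{V^\perp}\|=s_{k+1}$.

Let $P$ and $H\neq0$ be self-adjoint, and put $\gamma=6\|H\|$. If $s_k(P)>s_{k+1}(P)$, call $a$ *$k$-admissible* for $P$ if it is an eigenvalue of the orthogonal compression of $H$ to $V$. Otherwise call $a=0$ $k$-admissible. In both cases $a$ is real and $|a|\le\|H\|$.

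**Lemma 2.1** *Let $a$ be $k$-admissible for $P$. Then $P'=P(H-aI)P$ is self-adjoint, and*

$$\sigma_j(\gamma P')\le\sigma_j(\gamma P)^2\quad(j\ge1),\qquad \sigma_k(\gamma P')\le\sigma_{k-1}(\gamma P)\,\sigma_{k+1}(\gamma P).$$

**Proof.** Put $Q=\gamma P$ and $G=(H-aI)/\gamma$. Then $\gamma P'=QGQ$ and $\|G\|\le1/3$, which gives the first inequality. Below, $s_j$ and $\sigma_j$ refer to $Q$. If $s_k=s_{k+1}$, then $\sigma_k^2=\sigma_{k-1}\sigma_{k+1}$ and we are done.

Let $s_k>s_{k+1}$. The operator $\Lambda^kQ$ preserves the orthogonal decomposition

$$\Lambda^kX=\bigoplus_{j=0}^k\Lambda^jV\otimes\Lambda^{k-j}V^\perp, \tag{2.3}$$

and its norm on the $j$-th summand is at most $\sigma_js_{k+1}^{k-j}$. Write $\Lambda^kQ=Q_1+Q_2$, where $Q_1$ is the part on the line $\Lambda^kV$. Then $\|Q_1\|=\sigma_k$ and $\|Q_2\|\le\sigma_{k-1}s_{k+1}\le\sigma_k$.

The compression of $\Lambda^kG$ to this line is the determinant of the compression of $G$ to $V$, which vanishes by the choice of $a$. Hence $Q_1(\Lambda^kG)Q_1=0$, and

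$$\|\Lambda^k(QGQ)\|\le3^{-k}\bigl(2\|Q_1\|\|Q_2\|+\|Q_2\|^2\bigr)\le\sigma_k\sigma_{k-1}s_{k+1}=\sigma_{k-1}\sigma_{k+1}.\qquad\square$$

Let $k_0,k_1,\dots$ be the concatenation of the blocks $(1),(1,2),(1,2,3),\dots$. Starting from a self-adjoint $P_0$, define

$$P_{t+1}=P_t(H-a_tI)P_t,\qquad a_t\ \text{$k_t$-admissible for }P_t. \tag{2.4}$$

**Lemma 2.2** *Let $K\ge3$ and $\xi\le\eta$ satisfy $\sigma_K(\gamma P_0)\le e^{K\xi}$ and $\|\gamma P_0\|\le e^{\eta}$. If $k_0,\dots,k_{t-1}$ contains $q$ complete blocks of length at least $K-1$, then*

$$2^{-t}\log\|\gamma P_t\|\le\xi+(\eta-\xi)K^2\cos^q(\pi/K).$$

**Proof.** Put $y_j(t)=2^{-t}\log\sigma_j(\gamma P_t)-j\xi\in[-\infty,\infty)$. By Lemma 2.1, each $y_j$ is nonincreasing in $t$, and

$$y_j(t+1)\le\tfrac12\bigl(y_{j-1}(t)+y_{j+1}(t)\bigr)\quad\text{if }k_t=j. \tag{2.5}$$

Also $y_0(t)=0$, $y_K(t)\le0$ and $y_j(0)\le j(\eta-\xi)$. Since $\sin(\pi j/K)\ge2/K$ for $0<j<K$, the bounds

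$$y_j\le M\sin(\pi j/K)\qquad(0\le j\le K)$$

hold at $t=0$ with $M=(\eta-\xi)K^2$. Suppose they hold at the start of a block of length at least $K-1$. By (2.5) and monotonicity, they hold at its end with $M\cos(\pi/K)$ in place of $M$. Taking $j=1$ gives the result. $\square$

For self-adjoint $A$ and invertible self-adjoint $B$, run (2.4) with $H$ and $P_0=N$ from (2.1). Let $\nu(n)$ be the exponent of $2$ in $n$. The *Ritz cycles* of $B$ are

$$w_t=\bigl(0,a_{\nu(1)},\dots,a_{\nu(2^t-1)}\bigr)=(0,a_0,a_1,a_0,a_2,a_0,a_1,a_0,\dots).$$

They have length $2^t$, and by induction $T_{w_t}(B)=P_tH$.

**Theorem 2.3** *Suppose that $(S_1)$ holds.*

*(a) We have $\rho(A,J)=\rho_e(A,J)$.*

*(b) Let $A-J$ be compact and $\theta>0$. There are $t_0$ and a neighborhood of $J$ such that the Ritz cycles of every self-adjoint $B$ in this neighborhood satisfy $\|T_{w_t}(B)\|\le\theta^{2^t}$ for $t\ge t_0$.*

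*(c) If $\operatorname{rank}(A-J)\le p$, there is a cycle $w$ of length $2^p$, beginning with $0$ and with entries bounded by $\|J^{-1}\|$, such that $T_w(J)=0$.*

**Proof.** Use (2.1) with $B=J$.

(a) Clearly $\rho_e\le\rho$. Let $\theta>\rho_e$ and choose $v$ with $\|T_v(J)\|_e<\theta^{|v|}$. Put $Q=T_v(J)^iN$ and $P_0=QHQ^*$. Taking the adjoint reverses the factors of $Q$. Hence $P_0$ is a self-adjoint product of the form

$$N(H-\beta_1I)N\cdots(H-\beta_{m-1}I)N,\qquad m=2(i|v|+1).$$

Since $\|P_0\|_e\le\|H\|\|N\|^2\|T_v(J)\|_e^{2i}$, we can fix $i$ with $\|\gamma P_0\|_e<\theta^m$. Then $\sigma_K(\gamma P_0)\le\theta^{mK}$ for some $K\ge3$, and Lemma 2.2 gives $\limsup\|P_t\|^{1/2^t}\le\theta^m$. But $P_tH=T_w(J)$ for a cycle $w$ of length $m2^t$. Thus $\rho\le\theta$.

(b) Now $N$ is compact, so $\sigma_K(\gamma N)<(\theta/2)^K$ for some $K\ge3$. This inequality, and fixed upper bounds for $\|\gamma N\|$, persist when $J$ is replaced by a nearby $B$. Apply Lemma 2.2 with $\xi=\log(\theta/2)$, and note that $\|P_tH\|\le\|\gamma P_t\|$.

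(c) The operator $P_0=N$ has rank at most $p$. Define $P_{t+1}=P_t(H-a_tI)P_t$, where now $a_t$ is an eigenvalue of the compression of $H$ to the range of $P_t$, and $a_t=0$ if $P_t=0$. If $\Pi$ is the orthogonal projection onto that range, then $P_{t+1}=P_t\Pi(H-a_tI)\Pi P_t$. So the rank drops at each stage until it is zero, and $P_pH=0$. $\square$

If $A-J$ is compact, so is $T_0(J)$. If $J-\lambda I$ is compact with $\lambda\ne0$, so is $T_{1/\lambda}(J)$. In both cases (a) gives $\rho=0$.

More generally, suppose that $X$ is infinite-dimensional and $AJ-JA$ is compact. Let $\Sigma\subset\mathbb R^2$ be the joint essential spectrum of $(A,J)$. Then (a) and the spectral theorem in the Calkin algebra give

$$\rho(A,J)=\inf_{m,\,\alpha_0,\dots,\alpha_{m-1}}\ \max_{(a,t)\in\Sigma}\ \Bigl|1-\frac ta\Bigr|\prod_{j=0}^{m-1}|1-\alpha_jt|^{1/m}.$$

### 2.2 Operators of the second kind

Without symmetry we average eigenvalues instead of singular values.

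**Theorem 2.4** *Suppose that $(S_2)$ holds. Then $\rho(A,J)=0$. If $\dim X<\infty$, then $T_w(J)=0$ for some cycle $w$.*

**Proof.** We write $T_w$ for $T_w(J)$ and $\operatorname{spr}$ for the spectral radius. Let $\Lambda^kX$ be the antisymmetric part of the $k$-fold projective tensor power of $X$.

For compact $T$, list its eigenvalues $\mu_1,\mu_2,\dots$ by decreasing modulus, with algebraic multiplicity and padded with zeros. Put $\pi_k(T)=|\mu_1\cdots\mu_k|$ and $\pi_0(T)=1$. Let $X=V\oplus Y$ be the Riesz decomposition in which $V$ belongs to the eigenvalues of modulus greater than $\varepsilon>0$. Then (2.3) holds as a topological direct sum, with $Y$ in place of $V^\perp$. On its $j$-th summand $\Lambda^kT$ has spectral radius at most $\pi_j(T)\operatorname{spr}(T|_Y)^{k-j}$, with equality for $j=k\le\dim V$. Letting $\varepsilon\to0$ gives $\operatorname{spr}(\Lambda^kT)=\pi_k(T)$.

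*Step 1. If $\Pi$ is a bounded projection onto a subspace $V$ of finite dimension $k\ge1$, then $\det(\Pi T_v|_V)=0$ for some cycle $v$.*

By (2.1), the coefficient of $\alpha^{mk}$ in the polynomial $\det(\Pi T_\alpha^m|_V)$ is $\pm\det(\Pi N^m|_V)$. If it is nonzero for some $m\ge1$, the polynomial has a root and we are done.

Otherwise, with $E=\Lambda^k\Pi$ and $M=\Lambda^kN$, we have $EM^mE=0$ for all $m\ge1$. Therefore

$$zE(zI-M)^{-1}E=E \tag{2.6}$$

for large $|z|$. The operator $N$ is invertible and scalar plus compact, so its spectrum is countable and omits $0$. The same is true of $N^{\otimes k}$, which is a product of $k$ commuting operators with spectra in that of $N$, and hence of its direct summand $M$. So the resolvent set of $M$ is connected and contains $0$. By analytic continuation (2.6) holds at $z=0$, which contradicts $E\ne0$.

*Step 2. Averaging.* Fix $K\ge2$. Let $\mathcal U$ be the set of $(u_1,\dots,u_K)\in\mathbb R^K$ for which there is a cycle $w$ such that $T_w$ is compact and

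$$\pi_j(T_w)<e^{|w|u_j}\qquad(1\le j\le K).$$

Put $u_0=0$. We claim that for $1\le k<K$, replacing $u_k$ by $(u_{k-1}+u_{k+1})/2$ preserves $\mathcal U$.

Let $T=T_w$. If $|\mu_k|=|\mu_{k+1}|$, then $\pi_k^2=\pi_{k-1}\pi_{k+1}$ and the same $w$ works. Otherwise let $\Pi$ be the Riesz projection for $\mu_1,\dots,\mu_k$, and take $v$ from Step 1. As above, $\Lambda^kT=Q_1\oplus Q_2$, where $Q_1$ acts on the line $\Lambda^kV$ and

$$\operatorname{spr}Q_1=\pi_k(T),\qquad\operatorname{spr}Q_2\le\pi_{k-1}(T)|\mu_{k+1}|\le\pi_k(T).$$

The compact operator $W_n=T^nT_vT^n$ belongs to a cycle of length $2n|w|+|v|$. In the expansion of $\Lambda^kW_n$ the term $Q_1^n(\Lambda^kT_v)Q_1^n$ vanishes. Using $\pi_j(W_n)\le\|\Lambda^jW_n\|$ and the spectral radius formula, we obtain

$$\limsup_n\pi_j(W_n)^{1/(2n)}\le\pi_j(T)\quad\text{for all }j,\qquad \limsup_n\pi_k(W_n)^{1/(2n)}\le\sqrt{\pi_{k-1}(T)\pi_{k+1}(T)}.$$

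A large $n$ proves the claim.

*Step 3. Conclusion.* Applying these replacements cyclically is the Gauss–Seidel iteration for the discrete Laplace equation with boundary values $0$ and $u_K$. So $u_1$ tends to $u_K/K$. Since $\rho\le\operatorname{spr}(T_w)^{1/|w|}<e^{u_1}$ at every stage, we get $\rho\le e^{u_K/K}$. Starting from the compact operator $T_{1/\lambda}$ gives $\rho\le\pi_K(T_{1/\lambda})^{1/K}$, which tends to $0$ as $K\to\infty$.

Finally, let $\dim X<\infty$, and let $T=T_w$ have the least rank $k$ among all cycles. Then $\operatorname{rank}T^2=k$, so $X=\operatorname{ran}T\oplus\ker T$. If $k>0$, apply Step 1 to the projection onto $\operatorname{ran}T$ along $\ker T$. Then $TT_vT$ has rank less than $k$, a contradiction. $\square$

For most pairs of complex matrices, short cycles suffice.

**Proposition 2.5** *Let $X=\mathbb C^d$. For all invertible pairs $(A,J)$ outside a proper algebraic subset, $T_w(J)$ is nilpotent for some cycle $w$ of length $d$. Hence some cycle of length $d^2+1$ beginning with $0$ has zero product.*

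**Proof.** The $d$ equations $\operatorname{tr}T_w(J)^j=0$, $1\le j\le d$, define a variety of triples $(A,J,w)$ whose components have dimension at least $2d^2$. Over $J=\operatorname{diag}(1,\dots,d)$, $A=2J$, the fiber consists of the permutations of $(1,1/2,\dots,1/d)$, so it is finite and nonempty. By the fiber dimension theorem the projection to the pairs is dominant, and its image contains a nonempty Zariski-open set. For the last assertion, take a zero followed by $d$ copies of $w$. $\square$

We do not know whether the length $2^p$ in Theorem 2.3(c) can be replaced by a polynomial in $p$.

## 3 Semilocal convergence

We now pass to nonlinear equations. All cycles used to prove convergence begin with $0$, so the point $x_{-1}$ is not needed. For $B\in\mathcal L(X)$ and a cycle $w$ of length $m$ with entries bounded by $\alpha$, put

$$b=\|A^{-1}\|\bigl(1+\alpha(1+\|B-A\|)\bigr),\qquad\tau=1+b(1+\|B\|),\qquad\Gamma=m\tau^m. \tag{3.1}$$

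**Lemma 3.1** *Let $w$ begin with $0$. Suppose that the closed ball with center $x_0$ and radius $\Gamma\|F(x_0)\|$ lies in $D$, and that $\|[x,y;F]-B\|\le\delta\le1$ for all $x,y$ in it. Then the $m$ steps of (1.2) with parameters $w$ are well defined, and*

$$\sum_{n<m}\|x_{n+1}-x_n\|\le\Gamma\|F(x_0)\|,\qquad\|F(x_m)\|\le\bigl(\|T_w(B)\|+\Gamma\delta\bigr)\|F(x_0)\|.$$

**Proof.** Write (1.2) as $x_{n+1}=x_n-M_nF(x_n)$. Suppose that $n<m$, that $x_0,\dots,x_n$ lie in the ball, and that $\|F(x_j)\|\le\tau^j\|F(x_0)\|$ for $j\le n$. Then $\|M_j\|\le b\le\tau$ for $j\le n$. So each step up to $x_{n+1}$ has length at most $\tau^m\|F(x_0)\|$, and $x_{n+1}$ lies in the ball. Moreover,

$$F(x_{n+1})=S_nF(x_n),\qquad S_n=I-[x_n,x_{n+1};F]M_n,\qquad\|S_n\|\le\tau.$$

This completes the induction and proves the first estimate. Also $\|T_{\alpha_n}(B)\|\le\tau$ and

$$\|S_n-T_{\alpha_n}(B)\|\le\delta b+\|B\|\,\alpha\|A^{-1}\|\delta\le\tau\delta.$$

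Telescoping gives $\|S_{m-1}\cdots S_0-T_w(B)\|\le m\tau^m\delta$, which proves the second. $\square$

The semilocal result uses the following conditions.

$(C_0)$ $A$ is invertible and $\rho(A,F'(x_0))<1$. Using (2.2), fix a cycle $w$ of length $m$, beginning with $0$, such that $\|T_w(F'(x_0))\|\le1/4$. Define $\Gamma$ by (3.1) with $B=F'(x_0)$.

$(C_1)$ $\|[x,y;F]-F'(x_0)\|\le L_1(\|x-x_0\|+\|y-x_0\|)$ for all $x,y\in D$.

$(C_2)$ With $r=2\Gamma\|F(x_0)\|>0$, we have $8L_1\Gamma r\le1$ and $\overline{U(x_0,r)}\subseteq D$.

By Section 2, $(C_0)$ holds if $(A,F'(x_0))$ satisfies $(S_2)$, or satisfies $(S_1)$ with $A-F'(x_0)$ compact. No smallness of $\|A^{-1}\|$ or $\|A-F'(x_0)\|$ is needed.

**Theorem 3.2** *Suppose that $(C_0)$–$(C_2)$ hold, and repeat $w$ periodically in (1.2). Then $\{x_n\}$ is well defined, stays in $\overline{U(x_0,r)}$ and converges to a solution $x^*$ of (1.1). Moreover,*

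$$\|F(x_{km})\|\le2^{-k}\|F(x_0)\|,\qquad\|x_n-x^*\|\le2^{-\lfloor n/m\rfloor}r.$$

**Proof.** Suppose that $\|x_{km}-x_0\|\le(1-2^{-k})r$ and $\Gamma\|F(x_{km})\|\le2^{-k-1}r$, as is true for $k=0$. Then Lemma 3.1 applies at $x_{km}$ with $\delta=2L_1r\le1/(4\Gamma)$. The next cycle has path length at most $2^{-k-1}r$ and at least halves the residual. This completes the induction. Summing the path lengths gives convergence and the error bound, and $F(x^*)=0$ by continuity. $\square$

## 4 Local convergence

The following will be called the $(H)$ conditions.

$(H_0)$ $x^*\in D$, $F(x^*)=0$, and $A$ and $J=F'(x^*)$ are invertible.

$(H_1)$ $\|[x,y;F]-J\|\le L_1(\|x-x^*\|+\|y-x^*\|)$ for all $x,y\in D$.

Write $\rho=\rho(A,J)$, and let $C$ denote constants depending only on $A$, $J$ and $L_1$. Since $F(z)=[x^*,z;F](z-x^*)$, there is a ball $U_0\subseteq D$ about $x^*$ on which

$$\|z-x^*\|\le2\|J^{-1}\|\|F(z)\|,\qquad\|F(z)\|\le2\|J\|\|z-x^*\|. \tag{4.1}$$

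For $z\in U_0$ with small residual, put $B(z)=[z,z+F(z);F]$. Under $(S_1)$, let $B_s(z)$ be its self-adjoint part. If $B$ is any of $J$, $B(z)$, $B_s(z)$, then $\|B-J\|\le C\|F(z)\|$.

Run a cycle $w$ beginning with $0$ from $z$, and assume that $\Gamma\|F(z)\|$ is sufficiently small. Then Lemma 3.1 applies with $\delta=C\Gamma\|F(z)\|$. Every iterate $x$ of the cycle lies in $U_0$, and with $z^+$ the last iterate,

$$\|x-x^*\|\le C\Gamma\|F(z)\|,\qquad\|F(z^+)\|\le\bigl(\|T_w(B)\|+C\Gamma^2\|F(z)\|\bigr)\|F(z)\|. \tag{4.2}$$

We begin with cycles of fixed length.

**Theorem 4.1** *Suppose that the $(H)$ conditions hold.*

*(a) If $\rho<\theta<1$, some periodic parameter sequence makes (1.2) converge locally to $x^*$ with R-factor at most $\theta$.*

*(b) Suppose that $(S_1)$ holds with $\operatorname{rank}(A-J)\le p$, or that $(S_2)$ holds with $\dim X=d<\infty$. Then some periodic sequence, of period $m$, gives local convergence with*

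$$\|x_{(k+1)m}-x^*\|\le c\,\|x_{km}-x^*\|^2\qquad(k\ge0) \tag{4.3}$$

*for a constant $c$. One can take $m=2^p$ in the first case, and $m=d^2+1$ for generic pairs in the second.*

*(c) Under $(S_1)$ with $\dim X=d$, local convergence and (4.3) also hold with $m=2^d$ if each cycle is computed as in Theorem 2.3(c) from $B_s(x_{km})$ instead of $J$.*

**Proof.** For (a), (2.2) provides a cycle with $\|T_w(J)\|<\theta^{|w|}$. For (b), Theorem 2.3(c), Theorem 2.4 and Proposition 2.5 provide a cycle with $T_w(J)=0$, to which we prefix a zero if necessary. For (c), each cycle has $T_w(B)=0$ and entries bounded by $\|B^{-1}\|\le2\|J^{-1}\|$, where $B=B_s(x_{km})$. In all cases $\Gamma$ is bounded, and the assertions follow from (4.1) and (4.2). $\square$

To reach the factor $\rho$ without knowing $J$, we let the cycles grow. Let $z$ be the point at which a cycle starts, initially $z=x_0$. Stop if $F(z)=0$. Otherwise let $m=2^t$ be the largest power of two with $\|F(z)\|\le e^{-m^2}$, and perform $m$ steps chosen by one of the following rules.

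$(R_1)$ Use a cycle that minimizes $\|T_w(B(z))\|$ among those of length $m$ that begin with $0$ and have entries of modulus at most $m$.

$(R_2)$ Use the Ritz cycle $w_t$ of $B_s(z)$.

**Theorem 4.2** *Suppose that the $(H)$ conditions hold and $\rho<1$. There is $R>0$ such that, for every $x_0\in U(x^*,R)$, method (1.2) with rule $(R_1)$ is well defined and either stops at $x^*$ or satisfies*

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\rho.$$

*In particular, convergence is R-superlinear under $(S_2)$, and under $(S_1)$ when $\rho_e=0$. If $(S_1)$ holds and $A-J$ is compact, rule $(R_2)$ also gives local R-superlinear convergence.*

**Proof.** Let $z\in U_0$ have small residual, so that $m$ is large. Under either rule the parameters are bounded by $m$, so $\Gamma\le m(Cm)^m$. As $\|F(z)\|\le e^{-m^2}$, estimate (4.2) applies, and $C\Gamma^2\|F(z)\|\le e^{-m^2/2}$ for large $m$.

Let $\rho<\theta_1<\theta<1$. For large $m$ we have $\|T_w(B)\|\le\theta_1^m$, by (2.2) for $(R_1)$ and by Theorem 2.3(b) for $(R_2)$. Hence there is $m(\theta)$ such that

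$$z^+\in U_0\quad\text{and}\quad\|F(z^+)\|\le\theta^m\|F(z)\|\qquad\text{whenever }m\ge m(\theta). \tag{4.4}$$

Fix one such $\theta$, and choose $R$ so that the first cycle has length at least $m(\theta)$. Suppose that the method does not stop, and let $n_i$ be the index at which cycle $i$ starts. By induction, $\|F(x_{n_i})\|$ decreases to $0$, and the lengths $m_i$ are nondecreasing and tend to infinity. So (4.4) eventually applies for every $\theta\in(\rho,1)$, and $\|F(x_{n_i})\|\le c_\theta\theta^{n_i}$.

It remains to bound the iterates inside a cycle. Let $0<\varepsilon<1$ and $n_i\le n\le n_i+m_i$. For large $i$, (4.2) gives

$$\|x_n-x^*\|\le C\Gamma e^{-\varepsilon m_i^2}\|F(x_{n_i})\|^{1-\varepsilon}\le\theta^{m_i}\bigl(c_\theta\theta^{n_i}\bigr)^{1-\varepsilon}\le c_\theta^{1-\varepsilon}\theta^{(1-\varepsilon)n}.$$

Let $\varepsilon\to0$ and $\theta\to\rho$. The special cases follow from Theorems 2.3 and 2.4. $\square$

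We now prove lower bounds. Part (b) below covers every rule, including rules that know $x_0$ and $x^*$. Its proof combines the determinant argument of [9] with a category argument of the kind used for operator orbits in [11].

**Theorem 4.3** *Let $A$ and $J$ be invertible, $F(x)=J(x-x^*)$ and $[x,y;F]=J$.*

*(a) For each parameter sequence fixed in advance, the R-factor is at least $\rho$ for a residual set of starting points.*

*(b) Under $(S_1)$, there is a residual set of starting points from which every real parameter sequence gives an R-factor of at least $\rho/\sqrt2$. If $AJ-JA$ is compact, the bound improves to $\rho$.*

**Proof.** We may assume $\rho>0$. We work with the initial residual $x=F(x_0)$, which depends homeomorphically on $x_0$.

(a) The operators $n\rho^{-n}T_{\alpha_{n-1}}(J)\cdots T_{\alpha_0}(J)$ have norms at least $n$. Apply the Banach–Steinhaus theorem.

(b) By Theorem 2.3, $\rho_e=\rho>0$. Fix $n$, and let $\mathcal W$ be the linear span of all $T_w(J)$ with $|w|=n$. Write $\mathcal W=\mathcal W_0\oplus\mathcal W_1$, where $\mathcal W_0$ consists of the compact elements, and put $d_n=\dim\mathcal W_1\ge1$. Since $T_w$ is affine in each parameter, $d_n\le\dim\mathcal W\le2^n$. If $AJ-JA$ is compact, then $T_w(J)$ equals $(I-JA^{-1})^n\prod_j(I-\alpha_jJ)$ modulo compact operators, so $d_n\le n+1$.

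Let $\mathcal G$ be the set of quadratic forms $G(W)=\lim_i\|Wy_i\|^2$ on $\mathcal W_1$, where $y_i\to0$ weakly and $\limsup\|y_i\|\le1$. Then $\sup_{G\in\mathcal G}G(W)=\|W\|_e^2$. The set $\mathcal G$ is convex: given two such sequences $y_i$ and $z_i$, thin out the second so that all mixed inner products tend to zero, and use $\sqrt s\,y_i+\sqrt{1-s}\,z_i$. Thus $\mathcal G$ contains a positive definite form.

Choose $G\in\mathcal G$ whose determinant, in a fixed basis, is at least half the supremum. Let $y_i$ be its sequence. If $G'\in\mathcal G$ has largest eigenvalue $\kappa$ relative to $G$, then

$$2\ge\frac{\det\bigl((1-1/d_n)G+G'/d_n\bigr)}{\det G}\ge\Bigl(1-\frac1{d_n}\Bigr)^{d_n-1}\frac\kappa{d_n}\ge\frac\kappa{e\,d_n}.$$

Therefore

$$G(W)\ge\|W\|_e^2/(6d_n)\qquad(W\in\mathcal W_1). \tag{4.5}$$

Let $\Omega$ be the open dense set of $x$ at which $\dim\mathcal W_0x$ is maximal, and let $\Pi(x)$ be the orthogonal projection onto $\mathcal W_0x$. Given $x\in\Omega$, choose $K_1,\dots,K_l\in\mathcal W_0$ such that the vectors $K_jx$ form a basis of $\mathcal W_0x$. If $K_jx'_i\to K_jx$ for all $j$, then by maximality $x'_i\in\Omega$ for large $i$, and $\Pi(x'_i)\to\Pi(x)$ in norm. In particular,

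$$g(x)=\min\{\|(I-\Pi(x))Wx\|:\ W\in\mathcal W_1,\ \|W\|_e=1\}$$

is continuous on $\Omega$. By its definition, $\|Wx\|\ge g(x)\|W\|_e$ for all $W\in\mathcal W$.

Since the $K_j$ are compact, the same observation applies to $x'_i=x+y_i/n$. It gives

$$\|(I-\Pi(x'_i))Wx'_i\|^2\longrightarrow\|(I-\Pi(x))Wx\|^2+G(W)/n^2,$$

uniformly on bounded subsets of $\mathcal W_1$. By (4.5), the open set $\Omega_n=\{x\in\Omega:g(x)>1/(3n\sqrt{d_n})\}$ comes within distance $2/n$ of every point of $X$. Hence $\bigcap_k\bigcup_{n\ge k}\Omega_n$ is residual. For $x$ in this set and infinitely many $n$,

$$\|T_w(J)x\|\ge\frac{\rho^n}{3n\sqrt{d_n}}\qquad\text{for all cycles $w$ of length }n.$$

The two bounds on $d_n$ finish the proof. $\square$

Theorems 2.3, 4.2 and 4.3 give the following criterion.

**Corollary 4.4** *Under $(S_1)$, the following are equivalent.*

*(i) For every $F$ satisfying the $(H)$ conditions with $F'(x^*)=J$, and every $x_0$ close enough to $x^*$, some real parameter sequence makes (1.2) converge R-superlinearly to $x^*$.*

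*(ii) $\rho_e(A,J)=0$.*

## 5 Numerical examples

In all examples $[x,y;F]=\int_0^1F'(x+s(y-x))\,ds$. The computations are exact.

**Example 1** Let $X=\mathbb R^2$, $F(u,v)=(u+u^2+v^2,\ 2v+2uv)$ and $x^*=0$, so that $J=\operatorname{diag}(1,2)$. Take

$$A^{-1}=\begin{pmatrix}-5&3\\3&2\end{pmatrix},\qquad\text{so that}\qquad T_\alpha(J)=\begin{pmatrix}6(1-\alpha)&-3(1-2\alpha)\\-6(1-\alpha)&-3(1-2\alpha)\end{pmatrix}.$$

The trace is $3$ for every $\alpha$. So every constant parameter, including the modified Newton choice $\alpha=0$, gives an unstable linearization. The construction of Theorem 2.3(c) gives $a_0=1$ and $a_1=3/4$, and indeed

$$T_1T_{3/4}T_1=\begin{pmatrix}0&3\\0&3\end{pmatrix}\begin{pmatrix}3/2&3/2\\-3/2&3/2\end{pmatrix}\begin{pmatrix}0&3\\0&3\end{pmatrix}=0.$$

With the period $(0,1,3/4,1)$, the method converges locally and (4.3) holds with $m=4$.

**Example 2** Consider $-\Delta u+u^3=f$ on a bounded domain $\Omega\subset\mathbb R^3$, with $f\in L^2(\Omega)$ and zero boundary values. On $X=H_0^1(\Omega)$ with the Dirichlet inner product, define

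$$\langle F(u),v\rangle=\int_\Omega(\nabla u\cdot\nabla v+u^3v-fv).$$

Then $F'(u)-I$ is compact, self-adjoint and nonnegative, and $F'$ is Lipschitz on bounded sets. Take for $D$ a ball containing the solution. By Theorem 4.2, rule $(R_1)$ gives local R-superlinear convergence for every invertible self-adjoint $A$. For $A=I$, or $A=F'(u_0)$ with any fixed $u_0$, so does rule $(R_2)$.

**Example 3** On the complex space $C[0,1]$, let

$$F(x)(s)=x(s)-\int_0^1k(s,t)\varphi(x(t))\,dt-f(s),$$

with $k$ and $f$ continuous and $\varphi$ entire. No symmetry of $k$ is assumed. At a solution with invertible derivative $J$, condition $(S_2)$ holds for $A=\mu I$ whenever $\mu\ne0$ lies outside the countable spectrum of $J$. Rule $(R_1)$ then converges locally and R-superlinearly.

**Example 4** The hypotheses of Section 2 cannot simply be omitted, even in dimension two.

First let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$, and let $A=-I$. Then $\|T_\alpha(J)x\|=\sqrt{2(1+\alpha^2)}\,\|x\|$ for all real $\alpha$. For $F(x)=Jx$, every real parameter sequence diverges from every $x_0\ne0$. So the symmetry of $J$ is needed in $(S_1)$, and complex parameters are needed in $(S_2)$.

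Next let $J=\operatorname{diag}(1,2)$, $u=(4,-2)^T$, $v=(1,1)^T$ and $A^{-1}=J^{-1}(I-vu^T)$. Since $u^Tv=2$ and $u^TJv=0$, we have $T_\alpha(J)v=2v$ for every $\alpha\in\mathbb C$, and therefore $\rho\ge2$. So the symmetry of $A$ is needed in $(S_1)$, and the invertibility of $A-J$ is needed in $(S_2)$.

## References

[1] J.M. Altschuler and P.A. Parrilo, Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization, arXiv:2309.16530.

[2] I.K. Argyros, A. Cordero, Á.A. Magreñán and J.R. Torregrosa, On the convergence of a damped-secant method with modified right-hand side vector, Appl. Math. Comput. 252 (2015), pp. 315–323.

[3] I.K. Argyros, A. Cordero, Á.A. Magreñán and J.R. Torregrosa, On the convergence of a damped Newton-like method with modified right hand side vector, Appl. Math. Comput. 266 (2015), pp. 927–936.

[4] J. Bochi and I.D. Morris, Continuity properties of the lower spectral radius, Proc. London Math. Soc. 110 (2015), pp. 477–509.

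[5] J. Bochi and M. Viana, The Lyapunov exponents of generic volume-preserving and symplectic maps, Ann. of Math. 161 (2005), pp. 1423–1485.

[6] L. Grüne and F. Wirth, Feedback stabilization of discrete-time homogeneous semi-linear systems, Systems Control Lett. 37 (1999), pp. 19–30.

[7] P.R. Halmos, Capacity in Banach algebras, Indiana Univ. Math. J. 20 (1971), pp. 855–863.

[8] D. Herceg, N. Krejić and Z. Lužanin, Quasi-Newton's method with correction, Novi Sad J. Math. 26 (1996), pp. 115–127.

[9] J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960), pp. 363–366.

[10] N. Krejić and Z. Lužanin, Newton-like method with modification of the right-hand-side vector, Math. Comp. 71 (2002), pp. 237–250.

[11] V. Müller, Spectral Theory of Linear Operators and Spectral Systems in Banach Algebras, 2nd ed., Birkhäuser, Basel, 2007.

[12] O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser, Basel, 1993.

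[13] E.W. Sachs, Broyden's method in Hilbert space, Math. Programming 35 (1986), pp. 71–82.

[14] R. Temam, Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd ed., Springer, New York, 1997.
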